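# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR ORDERED ONE-DIMENSIONAL SELF-ORGANIZING MAPS

Claude

*Autonomous unpublished manuscript*

Sadeghi proved that the one-dimensional Kohonen algorithm, started in an ordered state and run with Robbins–Monro steps, converges almost surely when its mean differential equation has a unique ordered equilibrium. His assumptions are a continuous stimuli density, positive on $(0,1)$, and a neighborhood function that decreases within half the length of the net. We give an elementary proof of this theorem. It rests on the observation that, for each single stimulus, the update preserves the coordinatewise order between ordered states. This traps the upper and lower limits of the weights between two equilibria. No flow or Jacobian is studied, and the only probabilistic tool is the convergence of $L^2$-bounded martingales. The proof applies to every atomless stimuli distribution with support $[0,1]$.

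*AMS subject classifications.* Primary 62L20; secondary 60J05, 92B20.

*Key words and phrases.* Kohonen algorithm, stochastic approximation, monotone maps.

**1. Introduction.** Kohonen's self-organizing map [10] fits a net of neurons to a stream of random stimuli. Each stimulus attracts the nearest weight and the weights of the neurons close to it in the net. In dimension one, learning has an ordering phase followed by a convergence phase. This paper concerns the second.

Consider $N\ge2$ neurons with weights $X^n=(X^n_1,\dots,X^n_N)\in[0,1]^N$. The stimuli $v_0,v_1,\dots$ are independent of each other and of $X^0$, and have a common distribution $P$ on $[0,1]$. The learning rule is

$$
X_i^{n+1}=X_i^n+\varepsilon_n\gamma_{|i-i^*|}\,(v_n-X_i^n),\qquad 1\le i\le N. \tag{1}
$$

The winner $i^*$ is the smallest index $l$ that minimizes $|X^n_l-v_n|$. The steps $\varepsilon_n\in(0,1)$ are deterministic, and the neighborhood function satisfies

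$$
1=\gamma_0\ge\gamma_1\ge\gamma_2\ge\cdots\ge0 .
$$

The $2k$-neighbor setting is the case $\gamma_k>0=\gamma_{k+1}$. The set of ascending states and its closure are

$$
F^+:=\{x: 0<x_1<\dots<x_N<1\},\qquad \bar F^+=\{x: 0\le x_1\le\dots\le x_N\le1\}.
$$

Almost sure (a.s.) convergence after ordering was proved for uniform stimuli by Cottrell and Fort [4]. Bouton and Pagès [3] and Fort and Pagès [6] studied more general distributions and neighborhoods. Sadeghi ([12], Theorem 4) proved a.s. convergence for nonuniform stimuli, assuming that the mean differential equation (m.d.e.) has a unique equilibrium in $F^+$. Benaïm, Fort and Pagès [2] obtained both uniqueness and convergence under a log-concavity hypothesis. See [5] for a survey.

Both [2] and [12] combine the differential equation method of stochastic approximation [11] with Hirsch's theory of cooperative systems [7, 8]. Besides these two theories, the proof in [12] needs a computation of the Jacobian, a proof of its irreducibility, Brouwer's theorem, the exclusion of equilibria from the boundary of $F^+$, and a case analysis showing that solutions of the m.d.e. do not accumulate on that boundary.

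Of these steps we keep only the exclusion of boundary equilibria. The others become unnecessary because the update itself, before any averaging, is monotone on the whole closed set $\bar F^+$. This can be read off from one formula, (9) below. If $T$ is the averaged update, it follows that $u=\limsup X^n$ satisfies $u\le T(u)$. The iterates of $T$ starting at $u$ then increase to an equilibrium. The lower limit is handled in the same way, and uniqueness of the equilibrium finishes the proof.

We have not seen the monotonicity of the individual updates stated before. Its averaged, infinitesimal form is the cooperativity found in [2, 12]. The other ingredients have clear precedents. Theorem 1 is a variant of a result of Tsitsiklis [14] on stochastic approximation for monotone maps with a unique fixed point, which is stated there on $\mathbb R^N$ under an additional nonexpansiveness condition. Taking upper and lower limits in a monotone scheme is a familiar device; see, for instance, [1]. Lemma 1 is essentially Lemma 3(ii) of [12], which builds on [3], and we rearrange that proof around the same identity. Everything is proved here, apart from the standard fact that a martingale bounded in $L^2$ converges a.s. ([15], Section 12.1).

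Section 2 puts the algorithm in Robbins–Monro form and treats monotone recursions of that form. Section 3 contains two lemmas on the Kohonen update and the main result, Theorem 2. It ends with a supplement, not needed for that theorem, which verifies the uniqueness hypothesis for log-concave densities. Section 4 comments on the hypotheses.

**2. Robbins–Monro form of the learning rule.** Throughout, $P$ has no atoms. Inequalities, suprema and limits of vectors are taken coordinatewise. A map $G$ is called *monotone* if $x\le y$ implies $G(x)\le G(y)$.

For $x\in\bar F^+$ put $\bar x_1:=0$, $\bar x_{N+1}:=1$ and $\bar x_l:=(x_{l-1}+x_l)/2$ for $2\le l\le N$. Thus $\bar x_l\le x_l\le\bar x_{l+1}$. The *cell* of neuron $l$ is the open interval $C_l:=(\bar x_l,\bar x_{l+1})$, which may be empty. For $v\in\mathbb R$ define

$$
w(x,v):=1+\#\{l:\ 2\le l\le N,\ \bar x_l<v\}. \tag{2}
$$

Then $w(x,v)=l$ for $v\in C_l$. For $x\in F^+$, the index $w(x,v)$ is exactly the winner in (1). For every $x\in\bar F^+$,

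$$
x_i>v\ \Rightarrow\ i\ge w(x,v),\qquad\quad x_i<v\ \Rightarrow\ i\le w(x,v). \tag{3}
$$

The m.d.e. is $\dot x=h(x)$, where

$$
h_i(x):=\int\gamma_{|i-w(x,v)|}(v-x_i)\,P(dv)=\sum_{l=1}^N\gamma_{|i-l|}\int_{C_l}(v-x_i)\,P(dv). \tag{4}
$$

This is the system (12) of [12]. We use only its *equilibria*, that is, the zeros of $h$. Introduce the update with unit step and its mean,

$$
K_i(x,v):=x_i+\gamma_{|i-w(x,v)|}(v-x_i),\qquad T(x):=\int K(x,v)\,P(dv)=x+h(x).
$$

The equilibria are the fixed points of $T$. Whenever $X^n\in F^+$, rule (1) reads

$$
X^{n+1}=(1-\varepsilon_n)X^n+\varepsilon_nK(X^n,v_n)=(1-\varepsilon_n)X^n+\varepsilon_nT(X^n)+\varepsilon_n\xi_n, \tag{5}
$$

with $\xi_n:=K(X^n,v_n)-T(X^n)$. The following deterministic statement will be applied to the sample paths of (5).

**THEOREM 1.** *Let $G:\bar F^+\to\bar F^+$ be continuous and monotone. Suppose that $x^n\in\bar F^+$, $\xi_n\in\mathbb R^N$ and $\varepsilon_n\in(0,1)$ satisfy*

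$$
x^{n+1}=(1-\varepsilon_n)x^n+\varepsilon_nG(x^n)+\varepsilon_n\xi_n,
$$

*that $\sum\varepsilon_n=\infty$, and that $\sum\varepsilon_n\xi_n$ converges. Then $G$ has fixed points $a,b\in\bar F^+$ with*

$$
a\le\liminf x^n\le\limsup x^n\le b .
$$

PROOF. A coordinatewise supremum or infimum of points of $\bar F^+$ lies in $\bar F^+$. So the vectors $u^m:=\sup_{n\ge m}x^n$ and their limit $u:=\limsup x^n$ lie in $\bar F^+$.

Put $r_n:=\sum_{l\ge n}\varepsilon_l\xi_l$ and $y^n:=x^n+r_n$. Then $r_n\to0$ and

$$
y^{n+1}=(1-\varepsilon_n)y^n+\varepsilon_n\bigl(G(x^n)+r_n\bigr).
$$

Fix $m$ and let $c^m:=G(u^m)+\sup_{n\ge m}r_n$. For $n\ge m$, monotonicity gives $G(x^n)+r_n\le c^m$, and hence

$$
y^{n+1}-c^m\le(1-\varepsilon_n)(y^n-c^m).
$$

Since $\prod_{n\ge m}(1-\varepsilon_n)=0$, we get $u=\limsup y^n\le c^m$. Letting $m\to\infty$ yields $u\le G(u)$.

By monotonicity, $u\le G(u)\le G(G(u))\le\cdots$. This bounded sequence converges to some $b\ge u$ in $\bar F^+$, and $G(b)=b$ by continuity. The same argument, with infima and reversed inequalities, produces $a$. $\square$

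**3. Equilibria and monotonicity of the mean map.** To use Theorem 1 we must locate the fixed points of $T$ and show that $T$ is a continuous monotone map of $\bar F^+$ into itself.

LEMMA 1. *Suppose that $\operatorname{supp}P=[0,1]$ and that $\gamma_{j+1}<\gamma_j$ for some $j\ge0$ with $N\ge2j+1$. Then every equilibrium $x\in\bar F^+$ belongs to $F^+$.*

PROOF. Every nonempty cell has positive probability. If $x_1=0$, take the largest $i$ with $x_i=0$. Then $C_i$ is nonempty, so in the sum (4) the term $l=i$ is positive and the others are nonnegative. This contradicts $h_i(x)=0$. Hence $x_1>0$, and symmetrically $x_N<1$.

Call $i\in\{1,\dots,N-1\}$ a *tie* if $x_i=x_{i+1}$. If $C_l$ is empty, then $\bar x_l=x_l$, which is impossible for $l=1$. Therefore

$$
C_l\text{ is empty}\ \Rightarrow\ l-1\text{ is a tie}. \tag{6}
$$

If $i$ is a tie, then $x_i=x_{i+1}=\bar x_{i+1}$, and

$$
0=h_{i+1}(x)-h_i(x)=\sum_{l=1}^N\bigl(\gamma_{|i+1-l|}-\gamma_{|i-l|}\bigr)\int_{C_l}(v-\bar x_{i+1})\,P(dv). \tag{7}
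$$

Both factors of the $l$th term are nonpositive for $l\le i$, and both are nonnegative for $l>i$. So every term vanishes. The first factor is nonzero for $l=i-j$ and for $l=i+j+1$, and the second is nonzero unless $C_l$ is empty. Thus

$$
i\text{ is a tie}\ \Rightarrow\ C_l\text{ is empty for each } l\in\{i-j,\ i+j+1\}\cap\{1,\dots,N\}. \tag{8}
$$

Suppose there is a tie, and let $i$ be the smallest. If $i>j$, then (8) and (6) give the smaller tie $i-j-1$. If $i\le j$, then $i+j+1\le N$, so (8) and (6) show that $i+j$ is a tie. Applied to this tie, they show that $C_i$ is empty and that $i-1$ is a tie. Both cases contradict the choice of $i$. $\square$

The next lemma is the key to the simplification.

LEMMA 2. *For each $v\in[0,1]$, the map $K(\cdot,v)$ sends $\bar F^+$ into $\bar F^+$ and is monotone. The same holds for $T$, and $T$ is continuous.*

PROOF. Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. For $s\in\mathbb R$ and $d\in\mathbb Z$ let

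$$
\varphi(s,d):=(1-\gamma_{d^+})\,s^+-(1-\gamma_{d^-})\,s^- .
$$

The two factors of the first product are nonnegative and nondecreasing. Those of the second are nonnegative and nonincreasing. So $\varphi$ is nondecreasing in each variable. By (3),

$$
K_i(x,v)=v+\bigl(1-\gamma_{|i-w(x,v)|}\bigr)(x_i-v)=v+\varphi\bigl(x_i-v,\ i-w(x,v)\bigr). \tag{9}
$$

By (2), $w(x,v)$ is nonincreasing in $x$. Hence both arguments of $\varphi$ in (9) are nondecreasing in $x$ and also in $i$, and so is $K_i(x,v)$. Moreover $K_i(x,v)\in[0,1]$, since it lies between $x_i$ and $v$. This proves the claims about $K$, and integration over $v$ gives them for $T$. Continuity follows from (4), because $P$ has no atoms. $\square$

We can now prove convergence.

**THEOREM 2.** *Let $X^n$ be given by* (1), *with $X^0\in F^+$, and suppose that:*

(i) *$\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$;*

(ii) *$P$ has no atoms and $\operatorname{supp}P=[0,1]$;*

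(iii) *$\gamma_{j+1}<\gamma_j$ for some $j\ge0$ with $N\ge2j+1$;*

(iv) *the m.d.e. has at most one equilibrium in $F^+$.*

*Then the m.d.e. has exactly one equilibrium $x^*$ in $F^+$, and $X^n\to x^*$ a.s.*

REMARK 1. Theorem 2 contains Theorem 4 of [12]. There one assumes in addition that $P$ has a density which is continuous on $[0,1]$ and positive on $(0,1)$, and that $N>2j+1$. A descending initial state is reduced to an ascending one by the relabeling $i\mapsto N+1-i$. This affects only the choice between two equally near weights, which a.s. never has to be made.

PROOF OF THEOREM 2. If $X^n\in F^+$, then $K(X^n,v_n)\in\bar F^+$ by Lemma 2, and (5) gives $X^{n+1}\in F^+$ because $\varepsilon_n<1$. So (5) holds for all $n$.

The coordinates of $\xi_n$ are bounded by $1$ in absolute value, and $E[\xi_n\mid X^0,v_0,\dots,v_{n-1}]=0$. Each coordinate of $\sum_{l<n}\varepsilon_l\xi_l$ is therefore a martingale with second moment at most $\sum\varepsilon_l^2<\infty$. Hence $\sum\varepsilon_n\xi_n$ converges a.s.

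On this event, Lemma 2 and Theorem 1 give equilibria $a,b\in\bar F^+$ with $a\le\liminf X^n\le\limsup X^n\le b$. By Lemma 1 they lie in $F^+$. By (iv) both equal the unique equilibrium $x^*$. $\square$

This completes the proof of the main result. As a supplement, we show that a similar comparison verifies (iv) for log-concave densities. The result is due to Benaïm, Fort and Pagès [2], who use an index formula, when $\log p$ is strictly concave or is concave with $p(0+)+p(1-)>0$; see also [5], Theorem 2. For $\gamma_1=0$, uniqueness is a classical fact of quantization theory [9, 13].

**COROLLARY 1.** *Let $X^0\in F^+$ and assume* (i) *and* (iii). *If $P$ has a density $p$ which is positive and log-concave on $(0,1)$, then the conclusion of Theorem 2 holds.*

PROOF. Only (iv) needs checking. Suppose that $a,b\in F^+$ are distinct equilibria, named so that $\max_l(b_l-a_l)>0$. Let $i$ be the smallest index attaining this maximum. Then

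$$
\bar b_l-b_i\le\bar a_l-a_i\quad\text{for }2\le l\le N,\quad\text{with strict inequality if }l\le i. \tag{10}
$$

Set $p=0$ outside $(0,1)$. For $x\in\{a,b\}$ and $t\in\mathbb R$ define

$$
w_x(t):=w(x,x_i+t),\qquad g_x(t):=\gamma_{|i-w_x(t)|}\,t,\qquad q_x(t):=p(x_i+t)/p(x_i).
$$

Then $\int g_xq_x\,dt=h_i(x)/p(x_i)=0$.

By (2), (3) and (10), we have $i\le w_a\le w_b$ for $t>0$ and $w_a\le w_b\le i$ for $t<0$. Hence $g_b\le g_a$. By log-concavity, $q_b\le q_a$ for $t>0$ and $q_b\ge q_a$ for $t<0$. Consequently

$$
g_bq_b\le g_aq_b\le g_aq_a. \tag{11}
$$

The outer functions have integral zero, so both inequalities are equalities almost everywhere.

If $i\le j+1$, take $t\in(-b_i,-a_i)$. There $q_a(t)=0<q_b(t)$ and $g_a(t)=\gamma_{i-1}t<0$, since $\gamma_{i-1}\ge\gamma_j>0$. So the second inequality in (11) is strict on an interval.

If $i\ge j+2$, put $l=i-j$ and take $t\in(\bar b_l-b_i,\ \bar a_l-a_i)$, which is nonempty by (10). There $t<0$, $q_b(t)>0$ and $w_a(t)<l\le w_b(t)\le i$. Hence $g_b(t)\le\gamma_jt<\gamma_{j+1}t\le g_a(t)$, and the first inequality in (11) is strict on an interval.

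In either case we have a contradiction. $\square$

**4. Conclusion.** Each hypothesis of Theorem 2 has a separate role. Square summability of the steps makes the noise series converge, and divergence of their sum erases the initial state. The absence of atoms makes $T$ continuous. Full support and (iii) keep the equilibria off the boundary. Monotonicity itself requires only that the neighborhood function be nonincreasing.

Condition (iii) cannot be weakened. If it fails, put $i=\lceil N/2\rceil$; then $\gamma_l=1$ for all $l\le i$. Neurons $i$ and $i+1$ receive the full update whichever neuron wins. Their gap is multiplied by $1-\varepsilon_n$ at each step and tends to zero, so $X^n$ has no limit in $F^+$.

Condition (iv) enters only in the last sentence of the proof of Theorem 2. Without it, the argument still shows that a.s. all limit points of $X^n$ lie between two equilibria in $F^+$. It does not establish convergence in that case.

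## REFERENCES

[1] BARLES, G. and SOUGANIDIS, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** 271–283.

[2] BENAÏM, M., FORT, J. C. and PAGÈS, G. (1998). Convergence of the one-dimensional Kohonen algorithm. *Adv. in Appl. Probab.* **30** 850–869.

[3] BOUTON, C. and PAGÈS, G. (1993). Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Process. Appl.* **47** 249–274.

[4] COTTRELL, M. and FORT, J. C. (1987). Étude d'un processus d'auto-organisation. *Ann. Inst. H. Poincaré Probab. Statist.* **23** 1–20.

[5] COTTRELL, M., FORT, J. C. and PAGÈS, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing* **21** 119–138. arXiv:0704.1696.

[6] FORT, J. C. and PAGÈS, G. (1995). On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Ann. Appl. Probab.* **5** 1177–1216.

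[7] HIRSCH, M. W. (1985). Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. *SIAM J. Math. Anal.* **16** 423–439.

[8] HIRSCH, M. W. (1988). Stability and convergence in strongly monotone dynamical systems. *J. Reine Angew. Math.* **383** 1–53.

[9] KIEFFER, J. C. (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* **29** 42–47.

[10] KOHONEN, T. (1995). *Self-Organizing Maps*. Springer, Berlin.

[11] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

[12] SADEGHI, A. A. (1998). Asymptotic behavior of self-organizing maps with nonuniform stimuli distribution. *Ann. Appl. Probab.* **8** 281–299.

[13] TRUSHKIN, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* **28** 187–198.

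[14] TSITSIKLIS, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* **16** 185–202.

[15] WILLIAMS, D. (1991). *Probability with Martingales*. Cambridge Univ. Press.
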